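\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Osc}{\mathrm{Osc}}
\newcommand{\Comp}{\mathcal{C}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\begin{center}
{\Large \textbf{The Complexity of Multilevel Markov chain Simulation\\[2pt] without Contraction}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper concerns expectations w.r.t.~the invariant measure of a Markov chain that can only be simulated through a hierarchy of discretized random maps. Driving consecutive levels with the same random numbers can give a root mean square error $\epsilon$ at cost $\bigO(\epsilon^{-2})$ when the maps contract. We determine how much is lost when contraction is replaced by mixing. We assume that the state space is compact, the test function is Lipschitz, the limiting chain mixes geometrically in Wasserstein distance, and one step at resolution $h$ has mean square error $\bigO(h^\beta)$ and cost $h^{-\gamma}$. We study the worst-case expected cost of the best algorithm that only evaluates the maps and the test function. Let $L=\log(1/\epsilon)$. If $\beta>\gamma$ and the state space lies in $[0,1]^k$, with $k$ fixed and large enough, this cost is $\epsilon^{-2}L^{2\log k/\log(\beta/\gamma)+\bigO(1)}$. The upper bound holds for every $k$. With no bound on the dimension, the cost is $\epsilon^{-2}\exp\{(\log L-\log\log L)^2/\log(\beta/\gamma)+\bigO(\log L)\}$ if $\beta>\gamma$, it is $\epsilon^{-2}\exp\{\Theta(\sqrt L)\}$ if $\beta=\gamma$, and it is $\Theta(\epsilon^{-2\gamma/\beta})$ if $\beta<\gamma$. The assumptions are verified for Gibbs and Metropolis-Hastings samplers on a cube with positive Lipschitz densities.
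\end{abstract}

\section{Introduction}

Let $\pi$ be the invariant probability measure of a Markov chain $X_n=\xi(X_{n-1},U_n)$ on a space $\X$, where the $U_n$ are i.i.d. Given $\varphi:\X\rightarrow\mathbb{R}$, we wish to compute
$$
\pi(\varphi)=\int_\X\varphi(x)\pi(dx)
$$
with a mean square error (MSE) of at most $\epsilon^2$. We write $L=\log(1/\epsilon)$ throughout.

In many problems the map $\xi$ involves the solution of a differential equation and cannot be evaluated. One has instead maps $\xi_0,\xi_1,\dots$, where $\xi_l$ approximates $\xi$ with mean square error $\bigO(h_l^\beta)$ and costs $h_l^{-\gamma}$, for $h_l=2^{-l}$. For the expectation after a single step, the multilevel Monte Carlo (MLMC) method \cite{giles,hein} has a cost of order
\begin{equation}\label{eq:classical}
\epsilon^{-2}\quad(\beta>\gamma),\qquad \epsilon^{-2}L^2\quad(\beta=\gamma),\qquad \epsilon^{-2\gamma/\beta}\quad(\beta<\gamma),
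\end{equation}
when the bias is only known to be $\bigO(h_l^{\beta/2})$.

Jasra, Law and Xu \cite{jlx} proposed to obtain such gains for $\pi(\varphi)$ from the maps alone. They iterate $\xi_l$ and $\xi_{l-1}$ with the same random numbers, and prove that the difference of the ergodic averages over $N$ steps has variance $\bigO(h_l^\beta/N)$. Their proof assumes that the maps contract in mean square, and they suggest that this might be weakened considerably. Contraction also underlies \cite{gmsvz,glynn}. It depends on how the sampler is written, and it can fail even when the $X_n$ are independent (Section \ref{sec:example}).

The approaches known to us that avoid contraction use more than the maps. In Markov chain Monte Carlo (MCMC) one can use the target or proposal densities, either to reweight \cite{hoang} or to make chains meet \cite{heng,madrigal}. For dissipative diffusions with non-degenerate additive noise, Fang and Giles \cite{fang} join the two paths by a spring and correct with a Girsanov weight. Their cost is $\bigO(\epsilon^{-2}L^2)$, which is improved to $\bigO(\epsilon^{-2}L^{3/2}(\log L)^{1/2})$ in \cite{hoel}.

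In this article we ask whether \eqref{eq:classical} survives when the chain is only known to mix and only the maps are available. We give upper bounds together with lower bounds for all adaptive randomized algorithms. The setting is a compact space, a Lipschitz $\varphi$, and geometric mixing of the limiting chain in Wasserstein distance. In the worst case, the conclusions are as follows.
\begin{itemize}
\item If $\beta>\gamma$, the rate $\epsilon^{-2}$ is attainable up to a power of $L$ in every fixed dimension $k$. For large $k$ the best power is $2\log k/\log(\beta/\gamma)+\bigO(1)$, so $\bigO(\epsilon^{-2})$ is impossible.
\item If $\beta\geq\gamma$ and the dimension is unrestricted, the loss exceeds every power of $L$ but is smaller than every power of $1/\epsilon$. We find it up to a power of $L$ when $\beta>\gamma$, and show that it is $\exp\{\Theta(\sqrt L)\}$ when $\beta=\gamma$.
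\item If $\beta<\gamma$, only a constant factor is lost.
\end{itemize}

Several ingredients have precedents. The telescoping in time is standard in perturbation theory \cite{rudolf}. Continuing a pair of states from a single perturbed step is the idea of measure-valued differentiation \cite{heid}. Path branching is used for MLMC in \cite{branch}, and our recursion resembles multilevel Picard iteration \cite{picard}. In fixed dimension we use control variates of the type in \cite{hend}. Lower bounds for MLMC in a different model are in \cite{creutzig}. Ours use Birkhoff's contraction coefficient \cite{birkhoff} and are in the spirit of information bounds for broadcasting on trees \cite{ekps}.

Section \ref{sec:methods} describes the model of computation and the estimator. Section \ref{sec:theory} states the results, Section \ref{sec:example} gives an example and Section \ref{sec:summary} is a summary. The proofs are in Appendices \ref{app:upper}--\ref{app:verify}.

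\section{Methodology}\label{sec:methods}

\subsection{Notations}

Let $(\X,d)$ be a compact metric space of diameter at most one. Subsets of $[0,1]^k$ carry the maximum norm. For $f:\X\rightarrow\mathbb{R}$, we denote by $\|f\|$, $\|f\|_\Lip$ and $\Osc(f)$ its supremum norm, Lipschitz constant and oscillation. A Markov kernel $K$ acts by $Kf(x)=\int f(y)K(x,dy)$. For a random variable $Z$ we set $\|Z\|_2=\E[Z^2]^{1/2}$. We put $h_t=2^{-t}$ for $t\in\mathbb{R}$. The rates $\beta,\gamma>0$ are fixed, and $r=\beta/\gamma$.

\subsection{Set-Up}

Let $x_0\in\X$, let $(\U,\mathcal{U},\mu)$ be a probability space and let $\xi,\xi_0,\xi_1,\dots:\X\times\U\rightarrow\X$ be measurable. For $U\sim\mu$, the laws of $\xi(x,U)$ and $\xi_l(x,U)$ are denoted $K(x,\cdot)$ and $K_l(x,\cdot)$.

An \emph{algorithm} knows $(\X,d,x_0)$, $(\U,\mathcal{U},\mu)$ and the constants in the assumptions below. It may evaluate $\xi_l(x,u)$ at cost $h_l^{-\gamma}$, and $\varphi(x)$ at cost one. The arguments $l,x,u$ are unrestricted and may be chosen adaptively and at random. Other operations are not charged. The model includes the estimator of \cite{jlx}, as well as splitting, regression and quasi-Monte Carlo.

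\subsection{Approach}\label{sec:approach}

It is convenient to allow real levels. Set $\xi_t=\xi_{\lfloor t\rfloor}$ for $t\geq0$ and $\xi_t\equiv x_0$ for $t<0$, with kernels $K_t$. Fix $\theta>0$ and define, for $m\in\mathbb{R}$,
$$
f_{m,0}=\varphi,\qquad f_{m,n+1}=K_{m-\theta n}f_{m,n}.
$$
Thus $f_{m,n}(x)$ is the mean of $\varphi$ at the end of a path of $n$ steps from $x$, whose level rises to $m$ at the last step. We estimate $f_{m,n}(x_0)$ with $m$ and $n$ of order $L$.

The levels are lowered in stages, beginning at the end of the path. Choose integers $0=n_0<n_1<\dots<n_P=n$ and reals $m=m_0\geq m_1\geq\dots\geq m_P$. Put
$$
t_p(i)=m_p-\theta i\quad(0\leq i<n_p),\qquad t_p(i)=m-\theta i\quad(n_p\leq i<n).
$$
The function $K_{t_p(n-1)}\cdots K_{t_p(0)}\varphi$ is $f_{m,n}$ for $p=0$ and $f_{m_P,n}$ for $p=P$. Replacing $t_{p-1}(i)$ by $t_p(i)$ in the order $i=0,1,\dots$ gives
\begin{equation}\label{eq:identity}
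f_{m,n}=f_{m_P,n}+\sum_{p=1}^P\sum_{i=0}^{n_p-1}K_{t_{p-1}(n-1)}\cdots K_{t_{p-1}(i+1)}\big[K_{t_{p-1}(i)}-K_{t_p(i)}\big]f_{m_p,i}.
\end{equation}

At a point $x$, each summand equals $\E[g(Y)-g(Y')]$ with $g=f_{m_p,i}$. To generate $(Y,Y')$, one runs a single path from $x$ and then makes one step at two levels with the same random number. Common random numbers are used for that step only, so any later expansion of the maps has no effect.

Suppose that an estimator $\widehat g(y,\lambda)$ of $g(y)$ is available, where $\lambda>0$ controls the work. For a parameter $\nu>0$ we estimate the summand by
\begin{equation}\label{eq:estimator}
\frac1\nu\sum_{j=1}^{N}\big\{\widehat g(Y_j,\lambda/\nu)-\widehat g(Y_j',\lambda/\nu)\big\},\qquad N\sim\textrm{Poisson}(\nu).
\end{equation}
The pairs $(Y_j,Y_j')$ are i.i.d.~and independent of $N$, and each call to $\widehat g$ uses fresh randomness. The estimators of $g$ and of $f_{m_P,n}$ are built recursively in the same way. In fixed dimension the recursion is stopped early, and the remaining functions are estimated with tabulated control variates. Appendix \ref{app:upper} specifies the parameters.

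\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

Fix $C_0\geq1$ and $\rho\in(0,1)$. Throughout, $\|\varphi\|\vee\|\varphi\|_\Lip\leq1$.

\begin{itemize}
\item[(\textbf{A1})] For every Lipschitz $f$ and $n\geq0$, $\ \|K^nf\|_\Lip\leq C_0\rho^n\|f\|_\Lip$.
\item[(\textbf{A2})] For every $l\geq0$ and $x\in\X$, $\ \int_\U d(\xi_l(x,u),\xi(x,u))^2\mu(du)\leq C_0h_l^\beta$.
\end{itemize}

By duality, (A1) says that the Wasserstein distance between $K^n(x,\cdot)$ and $K^n(y,\cdot)$ is at most $C_0\rho^nd(x,y)$. Hence $K$ has a unique invariant law $\pi$, and $\|K^n\varphi-\pi(\varphi)\|\leq C_0\rho^n$. This assumption concerns only the law of the limiting chain, and it holds whenever $\xi$ contracts in mean square. (A2) is the one-step assumption (A5) of \cite{jlx}, stated relative to the limit. The maps need not be continuous, the $K_l$ need not be ergodic, and the kernels at different levels may be mutually singular.

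\subsection{Main Result}

For given $(\X,d,x_0)$ and $(\U,\mathcal{U},\mu)$, consider the algorithms whose MSE for $\pi(\varphi)$ is at most $\epsilon^2$ for all $\xi$, $(\xi_l)$ and $\varphi$ satisfying (A1-2). Take the infimum of their worst-case expected costs. Let $\Comp_k(\epsilon)$ be the supremum of this number over all such data with $\X$ a compact subset of $[0,1]^k$. Let $\Comp_\infty(\epsilon)$ be the supremum when $\X$ is any compact metric space of diameter at most one.

\begin{theorem}\label{theo:fixed}
Let $\beta>\gamma$. There exist $A,k_0<\infty$, depending only on $(\beta,\gamma,\rho)$, such that for any $k\geq k_0$ and all sufficiently small $\epsilon$ (depending on $k$ and the constants)
$$
\epsilon^{-2}L^{\frac{2\log k}{\log r}-A}\ \leq\ \Comp_k(\epsilon)\ \leq\ \epsilon^{-2}L^{\frac{2\log k}{\log r}+A}.
$$
The upper bound holds for every $k\geq1$.
\end{theorem}

\begin{theorem}\label{theo:free}
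As $\epsilon\rightarrow0$, with implied constants depending only on $(\beta,\gamma,\rho,C_0)$,
$$
\Comp_\infty(\epsilon)=\begin{cases}
\epsilon^{-2}\exp\Big\{\dfrac{(\log L-\log\log L)^2}{\log r}+\bigO(\log L)\Big\} & \textrm{if }\beta>\gamma,\\[8pt]
\epsilon^{-2}\exp\{\Theta(\sqrt L)\} & \textrm{if }\beta=\gamma,\\[4pt]
\Theta(\epsilon^{-2\gamma/\beta}) & \textrm{if }\beta<\gamma.
\end{cases}
$$
\end{theorem}

The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}.

The form of the answer for $\beta>\gamma$ can be explained as follows. A path at level $m$ costs $2^{\gamma m}$, and a one-step comparison with level $m'$ has variance $2^{-\beta m'}$. One use of \eqref{eq:identity} can therefore divide the level by $r$. It also splits the problem into a number of terms proportional to the length of the path, and the cost grows with the square of that number. In dimension $k$, levels below about $L/k$ can be tabulated, so $\log k/\log r$ rounds are needed. Otherwise about $\log L/\log r$ rounds are needed. The lower bounds show that no algorithm avoids these rounds.

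\begin{rem}
The upper bounds also apply to multi-index hierarchies \cite{mimc}, a case left for future work in \cite{jlx}. Let $\X=[0,1]^k$ and let maps $\xi_\alpha$, $\alpha\in\mathbb{N}_0^D$, cost $\bigO(2^{\sum_i\gamma_i\alpha_i})$. Suppose that their mixed differences sum to $\xi$ and have mean square $\bigO(2^{-\sum_i\beta_i\alpha_i})$ uniformly in $x$, where the rates are positive and $\kappa=\max_i\gamma_i/\beta_i<1$. Define $\xi_l$ by summing the mixed differences over $\sum_i\beta_i\alpha_i\leq l$ and projecting onto the cube. Up to powers of $l+1$, this map has mean square error $\bigO(2^{-l})$ and cost $\bigO(2^{\kappa l})$. Under (A1), Theorem \ref{theo:fixed} with any $\kappa<\gamma<\beta<1$ gives a cost of $\epsilon^{-2}$ times a power of $L$.
\end{rem}

\subsection{Verifying the Assumptions}

Let $\X=[0,1]^k$, and write $\pi,\pi_l$ also for the Lebesgue densities of the targets.

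\begin{itemize}
\item[(\textbf{B1})] The densities $\pi,\pi_0,\pi_1,\dots$ are uniformly bounded above and away from zero, $\pi$ is Lipschitz, and $\|\pi_l-\pi\|\leq Ch_l^s$ for some $C<\infty$ and $s>0$.
\end{itemize}

\begin{prop}\label{prop:verify}
Assume (B1). Then (A1-2) hold, for some $C_0$ and $\rho$, in each of the following cases.
\begin{enumerate}
\item The maps are sweeps of the deterministic scan Gibbs sampler, with each full conditional sampled by inversion. Here $\beta=2s$.
\item The maps are Metropolis-Hastings steps that share the proposal and the acceptance uniform, and the proposal density is Lipschitz and bounded away from zero on $\X\times\X$. Here $\beta=s$.
\end{enumerate}
\end{prop}

\noindent See Appendix \ref{app:verify} for the proof. In contrast to the Gibbs example of \cite{jlx}, no Lipschitz constant has to be small.

\section{An Example}\label{sec:example}

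Let $\X=\U=\mathbb{R}/\mathbb{Z}$ with $\mu$ uniform, and set
$$
\xi(x,u)=2x+u,\qquad\xi_l(x,u)=2x+u+h_l/3,\qquad\varphi(x)=\cos(2\pi x)/(2\pi).
$$
Every level produces i.i.d.~uniform states, and (A1-2) hold with $\beta=2$.

Run levels $l-1$ and $l$ from the same point with the same random numbers. After $n$ steps the states differ by $(2^n-1)h_l/3$ modulo one. For $n\geq l$ this is at distance at least $1/6$ from zero. From then on, the differences of $\varphi$ are independent and their variances are bounded below uniformly in $l$. The estimator of \cite{jlx} thus has no decay of asymptotic variance with the level, so a different construction is needed under (A1-2).

\section{Summary}\label{sec:summary}

Under (A1-2), we have found the worst-case cost of multilevel Markov chain simulation from the maps alone, to the precision of Theorems \ref{theo:fixed} and \ref{theo:free}. Giving up contraction costs a constant factor when $\beta<\gamma$. When $\beta\geq\gamma$ and the dimension is large or, for $\beta=\gamma$, unrestricted, it costs an unbounded but subpolynomial factor.

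The lower bounds use specially constructed finite chains. They do not apply to methods that use densities, or to smaller classes of chains. The estimator requires bounds on $C_0$ and $\rho$, its constants may be large, and we have not tested it numerically. We have not determined the complexity for $\beta=\gamma$ in fixed dimension, nor the exact power of $L$ for a given $k$.

\appendix

\section{Variance and Cost Results}\label{app:upper}

We assume (A1-2) and fix $\theta$ by $2^{\beta\theta}=1/\rho$. The letter $C$ denotes finite constants that depend only on $(\beta,\gamma,\rho,C_0)$ and may vary between occurrences. For all real $t$, the map $\xi_t$ costs at most $h_t^{-\gamma}$ and has mean square error at most $Ch_t^\beta$.

We say that $f:\X\rightarrow\mathbb{R}$ \emph{has effort $B$} if, for every $x\in\X$ and $\lambda>0$, we have an estimator $\widehat f(x,\lambda)$ with
$$
\textrm{mean }f(x),\qquad\textrm{variance at most }B/\lambda,\qquad\textrm{expected cost at most }B\lambda.
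$$
All estimators below are constructed from the known constants. Their costs are determined by the Poisson variables, and not by the values that the evaluations return. We give six lemmata and then prove the upper bounds.

\begin{lem}\label{lem:approx}
For all $m\in\mathbb{R}$, $i\geq0$, $x\in\X$ and $t,t'\geq m-\theta i$,
$$
\|f_{m,i}-K^i\varphi\|\leq Ch_m^{\beta/2},\qquad
\|f_{m,i}(\xi_t(x,U))-f_{m,i}(\xi_{t'}(x,U))\|_2\leq Ch_m^{\beta/2}.
$$
\end{lem}

\begin{proof}
By (A1-2) and the choice of $\theta$,
\begin{equation}\label{eq:onestep}
\|K^i\varphi(\xi_t(x,U))-K^i\varphi(\xi(x,U))\|_2\leq C\rho^ih_t^{\beta/2}\leq C\rho^{i/2}h_m^{\beta/2}.
\end{equation}
For $t=m-\theta i$ we have $f_{m,i+1}-K^{i+1}\varphi=K_t(f_{m,i}-K^i\varphi)+[K_t-K]K^i\varphi$. Summing \eqref{eq:onestep} over $i$ gives the first bound. For the second, use the first to replace $f_{m,i}$ by $K^i\varphi$, and apply \eqref{eq:onestep} to $t$ and $t'$.
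\end{proof}

\begin{lem}\label{lem:effort}
\begin{enumerate}
\item The function $\varphi$ has effort $1$, and a known function has effort $0$.
\item If $f$ and $g$ have efforts $B$ and $B'$, then $f\pm g$ has effort $B+B'$.
\item Let $g$ have effort $B$ and let $c,v>0$. Suppose that for each $x$ one can simulate $(Y,Y')$ at cost at most $c$, with $\E[(g(Y)-g(Y'))^2]\leq v$. Then $x\mapsto\E[g(Y)-g(Y')]$ has effort $\sqrt{cv}+2B$. The same holds with $g(Y')$ omitted throughout.
\end{enumerate}
\end{lem}

\begin{proof}
For 1., return $N\varphi(x)/\lambda$ with $N\sim\textrm{Poisson}(\lambda)$, evaluating $\varphi$ only if $N\geq1$. For 2., use independent estimators with the same $\lambda$.

For 3., use \eqref{eq:estimator} with $\nu=\lambda\sqrt{v/c}$. Each term $Z$ of the sum has the required mean, and $\E[Z^2]\leq v+2B\nu/\lambda$. The estimator is therefore unbiased, with variance $\E[Z^2]/\nu\leq(\sqrt{cv}+2B)/\lambda$. Its expected cost is at most $\nu(c+2B\lambda/\nu)=(\sqrt{cv}+2B)\lambda$.
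\end{proof}

If $n=0$ or $m<0$, then $f_{m,n}$ is $\varphi$ or the constant $\varphi(x_0)$, and has effort $1$. For $m\geq0$ let $N(m)=\lfloor m/\theta\rfloor+1$. If $n>N(m)$, then $f_{m,n}$ is the constant $f_{m,N(m)}(x_0)$. It is thus enough to treat $m\geq0$ and $1\leq n\leq N(m)$, as we do below.

\begin{lem}\label{lem:rec}
Let $(n_p,m_p)$ be as in Section \ref{sec:approach} and put $\overline m_p=m_{p-1}\vee(m-\theta n_{p-1})$. If $f_{m_p,i}$ has effort $B(m_p,i)$ for $p\geq1$ and $i\leq n$, then $f_{m,n}$ has effort
$$
B(m_P,n)+\sum_{p=1}^P\sum_{i=0}^{n_p-1}\big\{C2^{(\gamma\overline m_p-\beta m_p)/2}+2B(m_p,i)\big\}.
$$
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:effort} to \eqref{eq:identity}. The pair in summand $(p,i)$ costs at most $2\sum_{j<n}2^{\gamma t_{p-1}(j)}$. This consists of two geometric series and is at most $C2^{\gamma\overline m_p}$. Since $t_{p-1}(i)\geq t_p(i)=m_p-\theta i$, Lemma \ref{lem:approx} allows $v=C2^{-\beta m_p}$.
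\end{proof}

For $r>1$ define
$$
\Psi(z)=\sum_{j\geq0}\frac{z^j}{j!\,r^{j(j-1)/2}},\qquad\textrm{so that}\qquad\Psi'(z)=\Psi(z/r).
$$
This function appears in Mahler's study \cite{mahler} of partitions into powers of an integer $r$. For $z\geq3$ we have $j!\geq(\log z)^j/z$. Completing the square in $j$ gives
\begin{equation}\label{eq:psi}
\Psi(z)\leq z\sum_{j\geq0}\Big(\frac{\sqrt r\,z}{\log z}\Big)^jr^{-j^2/2}
\leq\exp\Big\{\frac{(\log z-\log\log z)^2}{2\log r}+C\log z\Big\}.
\end{equation}

\begin{lem}\label{lem:super}
Let $\beta>\gamma$.
\begin{enumerate}
\item If $m\geq r$ and every $f_{m',i}$ with $0\leq m'\leq m/r$ has effort $B\geq1$, then $f_{m,n}$ has effort $CmB$.
\item There is a constant $D$ such that $f_{m,n}$ has effort $D\Psi(Dm)$ for all $m\geq0$ and all $n$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m\geq r$ and $\sigma=\theta(1-1/r)$. For $p\geq1$, until $n_p=n$, take
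$$
n_p=2^{p-1}\wedge n,\qquad m_p=(m-1-\sigma n_{p-1})/r.
$$
As $n_{p-1}\leq n-1\leq m/\theta$, we have $rm_p+1\geq m/r$. In particular $0\leq m_p\leq(m-1)/r$.

We claim that $\overline m_p\leq rm_p+1$. For $p=1$ both sides equal $m$. For $p\geq2$ we have $m_{p-1}\leq m/r\leq rm_p+1$, and $m-\theta n_{p-1}\leq rm_p+1$ because $\sigma\leq\theta$. Thus the powers of two in Lemma \ref{lem:rec} are bounded. If every $f_{m_p,i}$ has effort $\Phi(m_p)\geq1$, then $f_{m,n}$ has effort
\begin{equation}\label{eq:rec}
C\sum_{p=1}^Pn_p\Phi(m_p).
\end{equation}
Since $\sum_pn_p\leq3n\leq Cm$, this proves 1.

We prove 2.~by induction on $\lfloor m\rfloor$, with $\Phi(m)=D\Psi(Dm)$. For $m<r$, direct simulation of the path and Lemma \ref{lem:effort} give effort $C$. For $m\geq r$, consider the intervals $[rm_1,m]$ and $[rm_p,rm_{p-1}]$, $2\leq p\leq P$. They lie in $[0,m]$ and have disjoint interiors. The $p$-th has length at least $(1\wedge\sigma)n_p/4$, and $\Phi(m_p)\leq\Phi(t/r)$ for $t$ in it. Hence \eqref{eq:rec} is at most
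$$
C\int_0^mD\Psi(Dt/r)\,dt\leq C\Psi(Dm).
$$
Neither constant $C$ depends on $D$, so the induction closes for $D$ large.
\end{proof}

\begin{lem}\label{lem:sub}
Let $\beta\leq\gamma$, let $\kappa>0$ satisfy $\kappa\geq(\gamma-\beta)/2$, and put $b=\lceil1/(\kappa\theta)\rceil$. Then $f_{m,n}$ has effort $C^b2^{\kappa(m+\theta b)}$ for all $m\geq0$ and all $n$.
\end{lem}

\begin{proof}
Let $D=C2^{\gamma\theta b/2}$, with $C\geq1$ from Lemma \ref{lem:rec}, and
$$
\Pi_n=\prod_{i<n}\big(1+6\cdot2^{-\lfloor i/b\rfloor}\big)\leq e^{12b}.
$$
We show by induction that $f_{m,n}$ has effort $D2^{\kappa(m+\theta b)}\Pi_n$ for all $m\geq-\theta b$. This is clear for $m<0$ or $n=0$.

Otherwise take $n_p=pb\wedge n$ and $m_p=m-\theta bp$. Then $\overline m_p=m_p+\theta b$, and $m_P\geq-\theta b$ because $(P-1)b\leq n-1\leq m/\theta$. Consequently
$$
C2^{(\gamma\overline m_p-\beta m_p)/2}=D2^{(\gamma-\beta)m_p/2}\leq D2^{\kappa(m_p+\theta b)}\leq D2^{\kappa(m+\theta b)}2^{-p}.
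$$
By Lemma \ref{lem:rec} and the induction hypothesis, $f_{m,n}$ has effort $D2^{\kappa(m+\theta b)}$ times
$$
\tfrac12\Pi_n+3\sum_{i<n}\Pi_i\sum_{p>i/b}2^{-p}
=\tfrac12\Pi_n+\tfrac12\sum_{i<n}(\Pi_{i+1}-\Pi_i)\leq\Pi_n.\qedhere
$$
\end{proof}

\begin{lem}\label{lem:tables}
Let $\beta>\gamma$, $m_*\geq0$ and $\delta=h_{m_*}^{\beta/2}$. Suppose that functions $\psi_i$ are known with $\|\psi_i-K^i\varphi\|\leq C\delta$ for $0\leq i\leq N(m_*)$. Then $f_{m,n}$ has effort $C(1+m)$ for $0\leq m\leq m_*$ and all $n$.
\end{lem}

\begin{proof}
Put $R_0=\varphi-\psi_0$ and $R_{i+1}=K_{m-\theta i}\psi_i-\psi_{i+1}$. By induction on $n$,
\begin{equation}\label{eq:cv}
f_{m,n}=\psi_n+R_n+\sum_{i=0}^{n-1}K_{m-\theta(n-1)}\cdots K_{m-\theta i}R_i.
\end{equation}
Lemma \ref{lem:approx} gives $\|\psi_i-f_{m,i}\|\leq Ch_m^{\beta/2}$, and hence $\|R_i\|\leq Ch_m^{\beta/2}$.

For $0\leq t\leq m_*$ write $K_t\psi_i=K_0\psi_i+\sum_{l=1}^{\lfloor t\rfloor}[K_l-K_{l-1}]\psi_i$. By (A1), $|\psi_i(y)-\psi_i(y')|\leq C(d(y,y')+\delta)$. So Lemma \ref{lem:effort} applies to the $l$-th term with $c=2h_l^{-\gamma}$, $v=Ch_l^\beta$ and $B=0$. As $\beta>\gamma$, these efforts are summable, and every $R_i$ has effort $C$.

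Now apply Lemma \ref{lem:effort} to each summand of \eqref{eq:cv}, with $g=R_i$, $c=Ch_m^{-\gamma}$ and $v=Ch_m^\beta$. Each has effort $C$, and there are $n\leq N(m)$ of them.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{theo:free}]
By Lemma \ref{lem:approx}, $|f_{m,n}(x_0)-\pi(\varphi)|\leq Ch_m^{\beta/2}+C_0\rho^n$. Choose $m$ so that the first term equals $\epsilon/4$, and $n$ so that the second is at most $\epsilon/4$. Then $m$ is of order $L$. If $f_{m,n}$ has effort $B$, the choice $\lambda=4B\epsilon^{-2}$ gives an MSE of at most $\epsilon^2/2$ and an expected cost of at most $4B^2\epsilon^{-2}$.

For $\beta>\gamma$, use Lemma \ref{lem:super} 2.~and \eqref{eq:psi}. For $\beta=\gamma$, Lemma \ref{lem:sub} with $\kappa=L^{-1/2}$ gives $B\leq e^{C\sqrt L}$. For $\beta<\gamma$, the same lemma with $\kappa=(\gamma-\beta)/2$ gives $B^2\leq C\epsilon^{-2(\gamma-\beta)/\beta}$.
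\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{theo:fixed}]
Keep $m$ and $n$ as above, and define $m_*$ by $h_{m_*}^{\beta/2}=\delta=\epsilon^{1/(k+4)}$. Partition $\X$ into at most $(2/\delta)^k$ cells of diameter at most $\delta$, and select a point in each.

At each selected point and for each $i\leq N(m_*)$, estimate $f_{m_*,i}$ by averaging $\lceil10L\delta^{-2}\rceil$ direct simulations. Let $\psi_i$ take this value on the whole cell. As $h_{m_*}^{-\gamma}\leq\delta^{-2}$, the total cost is at most $C2^kL^2/\epsilon$. For small $\epsilon$, Hoeffding's inequality and a union bound show that all the averages are within $\delta$ of their means with probability at least $1-\epsilon^2/8$. On this event, Lemma \ref{lem:approx} and (A1) give the hypothesis of Lemma \ref{lem:tables}.

For small $\epsilon$ we have $m_*\geq r$ and $m\leq2(k+4)m_*$. Let $j=\lceil\log(2k+8)/\log r\rceil$. Lemma \ref{lem:tables}, followed by $j$ applications of Lemma \ref{lem:super} 1., shows that on the same event $f_{m,n}$ has effort $B=(CL)^{j+1}$.

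Run this estimator with $\lambda=4B\epsilon^{-2}$ and project the result onto $[-1,1]$. The MSE is at most $\epsilon^2/2+4\epsilon^2/8=\epsilon^2$. Its expected cost does not depend on the tabulated values and is at most $4(CL)^{2j+2}\epsilon^{-2}$. Since $j\leq\log(10k)/\log r+1$, the result follows.
\end{proof}

\section{Lower Bounds}\label{app:lower}

Until the last proof of this appendix we take $\beta\geq\gamma$. Constants depend only on $(\beta,\gamma,\rho)$.

We construct chains in which an unknown sign $S$ passes through $J$ blocks before it reaches $\varphi$. Block $j$ has a gate, which opens only at levels $l\geq l_j$, and a delay line, which adds up the last $w_j$ outputs of the gate. In equilibrium the signal travels along $\prod_jw_j$ routes. The variables are hidden by random signs, and we will bound the information in an evaluation by that of a single route.

\paragraph{Parameters.}
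Fix a rational $a\in(0,\rho/32]$. Let $k,q\geq2$ and $J,w_1,\dots,w_J\geq1$ be integers, and let $\eta\in(0,1]$ be rational. Put $T_j=w_1+\dots+w_j$ and $l_0=0$, and define recursively
\begin{equation}\label{eq:levels}
\delta_j=\frac{2^{-\lceil\beta l_j/2\rceil}}{8q}\quad(j\geq0),\qquad
l_j=\min\{l\in\mathbb{N}:2^{-\gamma l/2}\leq\delta_{j-1}a^{2T_j}\}\quad(j\geq1).
\end{equation}
As $\beta\geq\gamma$, we have $l_j>l_{j-1}$ and $8q\delta_j\leq a^{2w_j}\delta_{j-1}$. In particular $\tau_j:=4^{w_j}\delta_j/\delta_{j-1}\leq1/4$.

The index set $I$ consists of an output $o$ and, for $1\leq j\leq J$, the gate $(j,0)$ and the line $(j,1),\dots,(j,w_j)$. Give these the weights
$$
\omega_o=1/4,\qquad\omega_{j,0}=\delta_j,\qquad\omega_{j,t}=4^{t-w_j-1}\delta_{j-1}\quad(1\leq t\leq w_j).
$$
In the order $o,(1,w_1),\dots,(1,0),(2,w_2),\dots,(J,0)$, each weight is at most a quarter of the previous one.

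\paragraph{States.}
Let $\mathsf V=\{0,\dots,q-1\}^{k-1}$. A state consists of signs $e\in\{\pm1\}^I$, a tag $v_0\in\mathsf V$ and gate labels $v_1,\dots,v_J\in\mathsf V$. We identify it with the point
$$
\Big(\tfrac12+\sum_{i\in I}\omega_ie_i,\ \sum_{j=0}^J\delta_jv_j\Big)\in[0,1]^k,
$$
and $\X$ is the set of these points. The point $x_0\in\X$ is arbitrary. By considering the largest weight at which two states $x,y$ differ, we get
\begin{equation}\label{eq:sep}
e_i(x)\neq e_i(y)\ \Rightarrow\ d(x,y)\geq\omega_i,\qquad
v_j(x)\neq v_j(y)\ \Rightarrow\ d(x,y)\geq\delta_j/2.
\end{equation}
So the identification is injective, and $\varphi=e_o/8$ satisfies $\|\varphi\|\vee\|\varphi\|_\Lip\leq1$.

For each $i\neq o$ a state has a \emph{slot}. It is $(v_0,j,t)$ for a line index and $(v_0,j,0,v_j)$ for a gate. Every possible slot is assigned a \emph{mask} in $\{\pm1\}$. The \emph{spin} $s_i(x)$ is $e_i(x)$ times the mask of the $i$-th slot of $x$. We also set $s_o=e_o$.

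\paragraph{Maps.}
Let $S\in\{\pm1\}$. With the convention $s_{J+1,w_{J+1}}=\eta S$, define
$$
p_o=a\delta_0s_{1,w_1},\qquad p_{j,0}=as_{j+1,w_{j+1}},\qquad
p_{j,t}=as_{j,t-1}\mathbb{I}_{\{t\geq2\}}+\tau_ja^ts_{j,0}\quad(t\geq1).
$$
Choose an even integer $R$ such that $R(1+p_i)/2$ is an integer for all $i$ and all values of $S$ and the spins. An element $u\in\U$ consists of $v_0,v_j,v_j'\in\mathsf V$ and $z_i,z_j'\in\{1,\dots,R\}$, for $1\leq j\leq J$ and $i\in I$. The law $\mu$ is uniform.

Gate $j$ is \emph{open} at level $l\leq\infty$ if $l\geq l_j$, and \emph{closed} otherwise. Let $\Xi_l(x,u)$ be the state with tag $v_0$ and the following labels and spins.
\begin{itemize}
\item A closed gate $j$ has label $v_j'$, and its spin is $+1$ if and only if $z_j'\leq R/2$.
\item An open gate $j$ has label $v_j$.
\item For every $i$ that is not a closed gate, spin $i$ is $+1$ if and only if $z_i\leq R(1+p_i(x))/2$.
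\end{itemize}
Together with the masks, these data determine the signs $e$. Finally, for permutations $(H_x)_{x\in\X}$ of $\U$, set
$$
\xi_l(x,u)=\Xi_l(x,H_x(u)),\qquad\xi=\xi_\infty.
$$
An \emph{instance} is a choice of $S$, the masks and the permutations. The data $\X,\U,\mu,\varphi$ are the same for all instances.

Every route from $S$ to a given index has the same product of coefficients. These products are
$$
g_{J,0}=a\eta,\qquad g_{j,t}=\tau_ja^tg_{j,0},\qquad g_{j-1,0}=ag_{j,w_j},\qquad G:=g_o=\delta_0g_{0,0},
$$
for $1\leq j\leq J$ and $1\leq t\leq w_j$, where $g_{0,0}$ is an auxiliary number.

\begin{lem}\label{lem:instance}
Every instance satisfies (A1-2) with $C_0=1$, and $\pi(\varphi)=SG\prod_jw_j/8$. Moreover
\begin{equation}\label{eq:gains}
G\geq\eta\,\delta_Ja^{2T_J+1},\qquad\sum_{t=1}^{w_j}g_{j,t}^2\leq2G^22^{\gamma l_j}\quad(1\leq j\leq J).
\end{equation}
\end{lem}

\begin{proof}
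The states $\xi_l(x,u)$ and $\xi(x,u)$ differ only in the signs and labels of closed gates. Their distance is at most $\sum_{j:l_j>l}q\delta_j\leq h_l^{\beta/2}$, which gives (A2).

Let $A_{ii'}$ be the coefficient of $s_{i'}$ in $p_i$. Then $\sum_i\omega_iA_{ii'}\leq4a\omega_{i'}$ for every $i'\in I$. This is immediate for line indices and for $o$. For gate $j$ the sum is $a\delta_j\sum_{t=1}^{w_j}(4a)^{t-1}\leq2a\delta_j$.

The pair $\Xi_\infty(x,U),\Xi_\infty(y,U)$ is a coupling of $K(x,\cdot)$ and $K(y,\cdot)$. Its members have the same tag and labels, and their $i$-th signs differ with probability $|p_i(x)-p_i(y)|/2$. Their expected distance is therefore at most
$$
\sum_i\omega_i|p_i(x)-p_i(y)|\leq8a\sum_{i'}\omega_{i'}\mathbb{I}_{\{s_{i'}(x)\neq s_{i'}(y)\}}\leq8a\cdot\tfrac83d(x,y)\leq\rho\,d(x,y).
$$
The second inequality holds because the weights decay geometrically and, by \eqref{eq:sep}, each weight in the sum is at most $2d(x,y)$. This gives (A1).

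By invariance, $\pi(s_i)=\pi(p_i)$. Induction on $t$ gives $\pi(s_{j,t})=t\tau_ja^t\pi(s_{j,0})$ for $t\geq1$, and the formula for $\pi(\varphi)$ follows.

Finally, $\delta_{j-1}g_{j-1,0}=a(4a)^{w_j}\delta_jg_{j,0}$, so $G\geq a^{2T_j}\delta_jg_{j,0}$ for $0\leq j\leq J$, with $T_0=0$. Taking $j=J$ gives the first part of \eqref{eq:gains}. Since $g_{j-1,0}=a^{w_j}g_{j,1}$, we also have $G\geq a^{2T_j}\delta_{j-1}g_{j,1}\geq2^{-\gamma l_j/2}g_{j,1}$. The second part follows from $g_{j,t}=a^{t-1}g_{j,1}$.
\end{proof}

The next lemma is a two-state form of Birkhoff's contraction bound \cite{birkhoff}.

\begin{lem}\label{lem:forest}
Let $(Y_y)$ be $\pm1$-valued variables indexed by a finite rooted forest. Suppose that their law is proportional to a product of positive one-variable factors and, for each edge $e$ from a parent $y$ to a child $y'$, a factor $1+Y_{y'}(c_e+b_eY_y)$ with $|b_e|+|c_e|<1$. Then for any two vertices $y,z$,
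$$
\big|\E[Y_z|Y_y=1]-\E[Y_z|Y_y=-1]\big|\leq2\prod_e\frac{|b_e|}{1-|c_e|},
$$
where the product is over the path joining them. The left side is zero if there is no such path.
\end{lem}

\begin{proof}
Different trees are independent. Along a path, the variables form a Markov chain. Each transition matrix is an edge factor with its rows and columns rescaled, and so has the same cross-ratio,
$$
\frac{(1+c_e+b_e)(1-c_e+b_e)}{(1+c_e-b_e)(1-c_e-b_e)}.
$$
This lies in $[\Lambda^{-2},\Lambda^2]$, where $\Lambda=(1+b')/(1-b')$ and $b'=|b_e|/(1-|c_e|)$. If the rows of the matrix are $(p,1-p)$ and $(p',1-p')$, then the logits of $p$ and $p'$ differ by at most $2\log\Lambda$. The difference $|p-p'|$ is largest when the logits are $\pm\log\Lambda$, so $|p-p'|\leq(\Lambda-1)/(\Lambda+1)=b'$. For two-state chains these differences multiply along the path.
\end{proof}

\begin{lem}\label{lem:info}
Choose $S$, the masks and the permutations independently and uniformly. There is a constant $C_1\geq1$ such that any algorithm whose cost never exceeds $Q$ guesses $S$ correctly with probability at most
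$$
\frac12+\frac12\sqrt{C_14^JG^2Q}+\frac{(2J+3)Q^2}{q^{k-1}}.
$$
\end{lem}

\begin{proof}
We may take the algorithm to be deterministic. It makes at most $Q$ evaluations, and those of $\varphi$ carry no information.

\medskip\noindent\textbf{Step 1: sequential description.}
Replace the $H_x$ by independent uniform random functions. This replaces sampling without replacement by sampling with replacement, and changes probabilities by at most $Q^2/|\U|\leq Q^2/q^{k-1}$.

Draw each mask, and each component of $H_x(u)$, when it is first needed. The first evaluation at $(x,u)$ draws a tag. The first evaluation at $(x,u)$ with gate $j$ open draws a label for that gate, and so does the first with gate $j$ closed. A \emph{collision} occurs if a newly drawn tag, or $j$-th label, equals the tag, or $j$-th label, of a state already submitted or returned, including the current input. The probability of a collision is at most $2(J+1)Q^2/q^{k-1}$. We stop the experiment at the first one.

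Before a collision, every newly generated spin $s_i$ with $i\neq o$ belongs to a slot that has not occurred before. The mask of that slot is uniform and independent of the past and of $s_i$. It is equivalent to draw first the visible sign $e_i$, uniformly and independently of the past, and then to define the mask as $e_is_i$. Given $e_i$ and all earlier variables, this mask has mean $e_ip_i(x)$, or mean zero for a closed gate. We use this description. By \emph{variables} we mean $S$, the masks drawn so far and the output spins.

\medskip\noindent\textbf{Step 2: disclosures.}
During an evaluation of $\xi_l(x,u)$ we disclose the following variables, one at a time, unless they are already known.
\begin{enumerate}
\item[(i)] At the start, the masks of the slots of $x$ that have not occurred before.
\item[(ii)] The masks of the closed gates of the returned state, as soon as they are drawn.
\item[(iii)] The output spin of the returned state.
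\item[(iv)] The masks of line $j$ of the returned state, for every $j$ with $l_j\leq l$.
\end{enumerate}
Let $\mathcal F$ denote the visible and disclosed information at a given moment. It contains all that the algorithm knows.

After (i), for every $j$, either the mask of gate $j$ of $x$ is disclosed or all the masks of line $j$ of $x$ are. To see this, suppose that the gate mask is undisclosed. By (i) and (ii), it was drawn in an evaluation with gate $j$ open, which returned a state with the same tag as $x$. Line slots depend only on the tag, so rule (iv) disclosed their masks at that time.

Hence, when a variable is drawn, its conditional mean has the form $c+bY$, where $b,c$ are known and $Y$ is at most one undisclosed earlier variable. We call $Y$ its parent. Up to sign, $b$ is the corresponding coefficient in $p_i$, which is $a\eta$ when $Y=S$. We have $c=0$ for an edge into a gate or an output, $|c|\leq a$ for an edge from a gate into its line, and $|c|\leq a^t$ for an edge from $(j,t-1)$ to $(j,t)$ with $t\geq2$.

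The probability of a history is the product of the conditional probabilities of the variables, times a factor determined by $\mathcal F$. Substitute the disclosed values in this product. The conditional law of the undisclosed variables given $\mathcal F$ then has the form required in Lemma \ref{lem:forest}.

\medskip\noindent\textbf{Step 3: information.}
Let $Y$ be an undisclosed variable with index $i$. Since $S$ has no parent, a path from $S$ to $Y$ always runs from parent to child. Along it, the product of the $|b_e|$ is $g_i$. Each block contributes at most $\prod_{t\geq1}(1-a^t)^{-1}\leq2$ to the product of the $(1-|c_e|)^{-1}$. Lemma \ref{lem:forest} gives
$$
\big|\E[S|\mathcal F,Y=1]-\E[S|\mathcal F,Y=-1]\big|\leq2\cdot2^Jg_i.
$$

Consider the martingale $M=\E[S|\mathcal F]$, which starts at zero. When $Y$ is disclosed, its increment takes two values at distance at most $2\cdot2^Jg_i$, so it has conditional variance at most $4^Jg_i^2$. Tags, labels, the signs $e_i$ with $i\neq o$, and the disclosures (i) and (ii) are independent of everything earlier, and do not change $M$.

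By \eqref{eq:gains}, the conditional variances during an evaluation at level $l$ sum to at most
$$
4^JG^2\Big(1+2\sum_{j\geq1:\,l_j\leq l}2^{\gamma l_j}\Big)\leq C_14^JG^2h_l^{-\gamma}.
$$
So the terminal value satisfies $\E[M^2]\leq C_14^JG^2Q$. A guess based on the terminal $\mathcal F$ is correct with probability at most $\frac12+\frac12\E|M|$. Adding the two errors from Step 1 completes the proof.
\end{proof}

\begin{lem}\label{lem:lower}
There are constants $c,\epsilon_0>0$ such that, if $\epsilon\leq\epsilon_0$,
$$
\Sigma:=\sum_{j=1}^Jr^{J-j}(\log q+T_j)\leq cL\qquad\textrm{and}\qquad q^{k-1}\geq\epsilon^{-7},
$$
then $\Comp_k(\epsilon)\geq c\,\epsilon^{-2}\prod_{j=1}^J(w_j/2)^2$.
\end{lem}

\begin{proof}
By \eqref{eq:levels}, $l_j\leq rl_{j-1}+C(\log q+T_j)$, so $l_J\leq C\Sigma$. The ratio $G/\eta$ does not depend on $\eta$. By \eqref{eq:gains} it is at least $e^{-C\Sigma}$, which is at least $\epsilon^{1/2}$ if $c\leq1/2$ is small enough. For small $\epsilon$ we can therefore choose $\eta$ so that
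$$
32\epsilon\leq G\prod_jw_j\leq64\epsilon.
$$
Then $\pi(\varphi)$ has sign $S$ and modulus at least $4\epsilon$.

Put $Q=(16C_14^JG^2)^{-1}$. We have $Q\leq\epsilon^{-2}e^{2T_J}\leq\epsilon^{-3}$ and $J\leq L$. The bound in Lemma \ref{lem:info} is thus at most $5/8+(2L+3)\epsilon$, which is at most $3/4$ for small $\epsilon$.

Suppose that an algorithm has MSE at most $\epsilon^2$ and expected cost at most $Q/16$ on every instance. Stop it before its cost exceeds $Q$, and guess the sign of its output if it has finished. By the Markov and Chebyshev inequalities, the guess is correct with probability at least $7/8$, a contradiction. Hence $\Comp_k(\epsilon)\geq Q/16$, which gives the claim after decreasing $c$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{theo:fixed}]
Let $k\geq2$ and $q=\lceil\epsilon^{-7/(k-1)}\rceil$, so that $\log q\leq15L/k$ for small $\epsilon$. Let $J$ be the largest integer with $30r^J\leq c(r-1)k$. Then $J\geq\log k/\log r-C$, and $J\geq1$ when $k$ is at least some $k_0$.

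Take $w_j=\lfloor15L/(kJ)\rfloor$ for every $j$. Then $\Sigma\leq30Lr^J/(k(r-1))\leq cL$. Lemma \ref{lem:lower} gives $\Comp_k(\epsilon)\geq c_k\epsilon^{-2}L^{2J}$, where $c_k>0$ does not depend on $\epsilon$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{theo:free}]
For $\beta\geq\gamma$, apply Lemma \ref{lem:lower} with $q=2$, $k=1+\lceil7L/\log2\rceil$ and $w_j=\lceil4r^j\rceil$. Whenever $\Sigma\leq cL$, it gives
$$
\Comp_\infty(\epsilon)\geq c\,\epsilon^{-2}4^Jr^{J(J+1)}.
$$
If $r>1$, then $\Sigma\leq CJr^J$, so we may take $J=(\log L-\log\log L)/\log r-\bigO(1)$. If $r=1$, then $\Sigma\leq CJ^2$, so we may take $J$ of order $\sqrt L$. These choices give the first two cases.

For $\beta<\gamma$, take $\X=[0,1]$, $\varphi(x)=x$ and $\xi\equiv\frac12+4\epsilon S$. Let $\xi_l\equiv\frac12$ if $h_l^{\beta/2}\geq4\epsilon$, and $\xi_l=\xi$ otherwise. Then (A1-2) hold. An algorithm with MSE at most $\epsilon^2$ identifies $S$ with probability at least $15/16$. Its behaviour does not depend on $S$ until it uses a level with $h_l^{\beta/2}<4\epsilon$, so it must use one with probability at least $7/8$. Such an evaluation costs at least $(4\epsilon)^{-2\gamma/\beta}$.
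\end{proof}

\section{Verifying the Assumptions}\label{app:verify}

Here constants may depend on $k$, on (B1) and on the proposal, but not on $l$ or $n$.

\begin{proof}[Proof of Proposition \ref{prop:verify}]
\textbf{(A1).} In both cases
$$
Kf(x)=\int_\X p(x,y)f(y)dy+b(x)f(x),
$$
where $p$ and $b$ are Lipschitz, $p\geq c$ for some $c\in(0,1)$, and $0\leq b\leq1-c$. For the Gibbs sampler, $p$ is the product of the full conditional densities and $b=0$. For Metropolis-Hastings with proposal density $q$, we have $p(x,y)=q(x,y)\wedge[\pi(y)q(y,x)/\pi(x)]$, and $b$ is the rejection probability.

The lower bound on $p$ gives $\Osc(K^nf)\leq(1-c)^n\Osc(f)$. After subtracting a constant from $f$, the displayed formula gives
$$
\|Kf\|_\Lip\leq(1-c)\|f\|_\Lip+C\,\Osc(f).
$$
Iterating, and using $\Osc(f)\leq\|f\|_\Lip$, we obtain $\|K^nf\|_\Lip\leq C(n+1)(1-c)^n\|f\|_\Lip$. So (A1) holds for any $\rho\in(1-c,1)$.

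\medskip\noindent\textbf{(A2).} For the Gibbs sampler, let $F$ and $F_l$ be the distribution functions of the $i$-th full conditionals of $\pi$ and $\pi_l$, at conditioning values $y$ and $y'$ respectively. By (B1), $\|F-F_l\|\leq C(|y-y'|+h_l^s)$. Both densities are bounded away from zero, so the inverses satisfy the same bound with a larger $C$. Induction over the $k$ coordinates gives $d(\xi_l(x,u),\xi(x,u))\leq Ch_l^s$ for every $x$ and $u$.

For Metropolis-Hastings, the acceptance probabilities for $\pi_l$ and $\pi$ differ by at most $Ch_l^s$. The two maps therefore disagree with probability at most $Ch_l^s$, and their distance is at most one.
\end{proof}

\end{document}
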